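# On the Hidden Low Rank of Fitted Q-Iteration with Two-layer Neural Network Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Fitted Q-Iteration with two-layer ReLU networks assume no low rank structure on the MDP, but they contain an approximation error that has to be small. We ask whether this error can be small when the MDP is far from low rank. We show that it cannot, once there are two actions. If the Bellman targets can be approximated by networks of polynomial norm, then the transition operator, acting on networks, is $\epsilon$-close in mean square to an operator of rank $\mathrm{poly}(d,1/\epsilon)$. If the network class is Bellman complete, rank $\tilde{\mathcal O}(d^3/\epsilon^8)$ suffices. The result holds for arbitrary state spaces, dynamics, sampling distributions and widths. The cause is the maximum over actions: for policy evaluation the rank can be exponential in $d$.

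## 1 Introduction

Fitted Q-Iteration (FQI) learns a value function by repeatedly regressing Bellman targets onto a function class. Gaur, Agarwal and Aggarwal (2022) use two-layer ReLU networks and solve each regression by a convex program over an $\ell_1$ ball. They emphasize that the MDP need not be linear or low rank. Their bound has an additive term proportional to $\sqrt{\epsilon_{bias}}$, where $\epsilon_{bias}$ measures how well networks fit the targets.

In this paper, we ask whether these two features are compatible: **how far from low rank can an MDP be if two-layer networks fit its Bellman targets?** One might expect it to be very far. Two-layer networks cannot in general be approximated by a linear space of polynomial dimension, and linear dynamics map networks to networks.

We prove that a small approximation error forces low rank. The Bellman operator takes a maximum over actions, which adds a layer to the network. The transition kernel must remove that layer for the target to be a two-layer network again. We show that a Markov kernel can do this only by discarding all but polynomially many directions of the network class.

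The proof starts from many networks whose expectations at the next state point in different directions. A random combination of them gives a Bellman target. We then construct a witness function that is correlated with this target and almost uncorrelated with every neuron.

## 2 Related Works

### 2.1 Fitted Q-Iteration and Bellman Completeness

Analyses of FQI require the function class to be nearly closed under the Bellman operator (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Exact closure is called Bellman completeness. Low rank MDPs have this property for linear classes (Jin et al., 2020). The converse fails: Zanette et al. (2020, Proposition 3) give a complete linear class on an MDP that is not low rank. Golowich and Moitra (2024) exploit the maximum in linear Bellman completeness to build exploration bonuses. We also exploit the maximum, and obtain an approximate converse for two-layer networks.

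### 2.2 Neural Networks in Reinforcement Learning

Fan et al. (2020) and Huang et al. (2021) study neural value functions under closure assumptions, the latter with the aim of going beyond linear models. Dong et al. (2020) construct simple dynamics whose value functions need large networks. These works assume closure or exhibit particular failures of it. Our necessary condition applies to every MDP.

### 2.3 Approximation by Two-layer Networks

Barron (1993) separated two-layer networks from linear spaces. Eldan and Shamir (2016), Daniely (2017) and Parkinson et al. (2024) separated three layers from two under specific input distributions. We need a separation that holds for an unknown distribution and survives averaging by an unknown kernel, and we know of no earlier result of this kind.

Proving lower bounds with a witness goes back at least to the discriminator lemma of Hajnal et al. (1993). Our Lemma 4 is a version of the known fact that depth separations disappear at fixed accuracy (Safran et al., 2019; Venturi et al., 2022).

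## 3 Problem Setup

Consider a discounted MDP with measurable state space $\mathcal S\subseteq[0,1]^n$, a finite set of $A$ actions, kernel $P$, mean reward $r\in[0,r_{\max}]$ and discount $\gamma\in(0,1)$. Put $B=r_{\max}/(1-\gamma)$. State-action pairs are represented by points $x\in\mathcal X\subseteq[0,1]^d$ and sampled from an arbitrary distribution $\nu$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(\nu)$.

Write $Pf(x)=\int f(s')P(ds'|x)$ and $z_+=\max(z,0)$. We consider two operators,
$$
TQ=r+\gamma P\big[\max_{a}Q(\cdot,a)\big],\qquad T'Q=r+\gamma\max_{a}P\big[Q(\cdot,a)\big].
$$
The algorithm of Gaur et al. regresses on $TQ$, while their Equation (4) defines $T'$. Our theorem holds for both.

We use three classes of networks, each of arbitrary finite width.

- $\mathcal F$ consists of the networks $\sum_i\alpha_i(u_i^Tx)_+$ with values in $[0,B]$ and path norm $\sum_i|\alpha_i|\|u_i\|_1\le B$.
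- $\mathcal N$ consists of the state networks $\sum_i\alpha_i(v_i^Ts+b_i)_+$ with $\sum_i|\alpha_i|\le1$ and $\|v_i\|_1+|b_i|\le1$. Thus $Q(\cdot,a)\in B\mathcal N$ for $Q\in\mathcal F$.
- $\mathcal G$ consists of the gated networks $\sum_i\mathbf 1(g_i^Tx>0)\,u_i^Tx$ with $\sum_i\|u_i\|_1\le1$.

The convex program of Gaur et al., which follows Mishkin et al. (2022), searches a subset of $B\mathcal G$, whichever gates are sampled. The class $\mathcal G$ also contains every ReLU network of path norm at most one. It is the symmetric convex hull of $\mathcal H=\{x_l\mathbf 1(g^Tx>0): l\le d,\ g\in\mathbb R^d\}$. We put
$$
\|W\|_*=\sup_{h\in\mathcal H}|\langle W,h\rangle|.
$$

## 4 Proposed Construction

A *linear model of rank $R$* is given by bounded orthonormal features $w_1,\dots,w_R$ through
$$
\tilde P(\cdot|x)=\sum_{k=1}^R w_k(x)\mu_k(\cdot),\qquad \mu_k=\int w_k(x)P(\cdot|x)\,\nu(dx).
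$$
This is the factorization of a linear MDP, although $\tilde P$ may be signed. The function $\tilde Pf$ is the orthogonal projection of $Pf$ onto the span of the features. We select features greedily.

**Algorithm 1** (tolerance $\eta>0$). For $k=1,2,\dots$:

1. Look for $f_k\in\mathcal N$ such that $Pf_k$ has distance more than $\eta$ from the span of $w_1,\dots,w_{k-1}$.
2. If there is none, return the current linear model.
3. Otherwise let $w_k$ be the normalized component of $Pf_k$ orthogonal to that span.

Each completed round gives $\langle Pf_k,w_k\rangle>\eta$. The procedure uses knowledge of $P$ and serves only in the analysis.

## 5 Error Characterization

We compare two errors. The first lets the regression use a larger norm than the networks being backed up.

**Definition 1 (Approximation Error).** For $\kappa\ge1$,
$$
\beta(\kappa)=\frac1{\gamma B}\,\sup_{Q\in\mathcal F}\ \inf_{G\in\gamma B\kappa\,\mathcal G}\|TQ-G\|.
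$$

The radius $B$ of the convex program corresponds to $\kappa=1/\gamma$. Then $(\gamma B\beta)^2$ plays the role of $\epsilon_{bias}$ for that program, with all gates available. Bellman completeness of $\mathcal F$ gives $\beta(1/\gamma)=0$.

**Definition 2 (Low Rank Error).**
$$
\delta_R=\inf_{\tilde P}\ \sup_{f\in\mathcal N}\|Pf-\tilde Pf\|,
$$
where $\tilde P$ ranges over linear models of rank at most $R$.

This error tests the kernel on networks and averages over $\nu$. It is weaker than the uniform total variation error of Jin et al. (2020).

## 6 Assumptions

**Assumption 1.** The input is $x=(1,s,\mathrm{code}(a))$, where the action codes are binary vectors that are not all equal.

One-hot codes for $A\ge2$ actions qualify. We write $e(a)$ for a coordinate of the code that takes both values. This is the only assumption of the main theorem. In particular, no concentrability is needed. The next assumption is used only where it is named.

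**Assumption 2.** There are $L\ge1$ and $\alpha>0$ with $\beta(\kappa)\le L\kappa^{-\alpha}$ for all $\kappa\ge1$.

It says that the norm needed to fit the targets grows polynomially with the inverse accuracy.

## 7 Supporting Lemmas

Let $K$ be a Markov kernel from $\mathcal X$ to a measurable space $\mathcal Y$. Let $\mathcal C$ be a symmetric convex set of measurable functions $\mathcal Y\to[-1,1]$ containing the constant $1$. For $\kappa\ge1$ and $\beta\ge0$, call $(K,\mathcal C)$ *$(\kappa,\beta)$-closed* if
$$
\big|\langle K|f|,W\rangle\big|\le16\big(\kappa\|W\|_*+\beta\|W\|\big)\qquad\text{for all }f\in\mathcal C,\ W\in L^2(\nu).\tag{1}
$$
An *$\eta$-chain of length $R$* consists of $f_1,\dots,f_R\in\mathcal C$ and bounded orthonormal $w_1,\dots,w_R$ with $\langle Kf_k,w_k\rangle\ge\eta>0$ for all $k$.

**Lemma 1.** Under Assumption 1, $(P,\mathcal N)$ is $(\kappa,\beta(\kappa))$-closed. If $\beta$ is defined with $T'$, the same holds for $(\mathrm{Id},P\mathcal N)$.

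*Proof Sketch:* The maximum over actions computes $f_+$, and a difference of targets cancels the reward. See Appendix C.1.

**Lemma 2.** If a $(\kappa,\beta)$-closed pair has an $\eta$-chain of length $R$, then, with $D=d\log(2R)$ and an absolute constant $c$,
$$
\eta^2\le c\big(\kappa D^{3/4}R^{-1/4}+\sqrt{\kappa D\beta}\big).
$$

*Proof Sketch:* We test a sparse Gaussian combination of the $f_k$ against a quadratic form in the $w_k$. See Appendix C.2.

**Lemma 3.** Let $t\ge1$ and $M\ge4t$ be integers. If a $(\kappa,\beta)$-closed pair has an $\eta$-chain of length $M^{24t}$, then, with $c_t$ depending only on $t$,
$$
\eta^{4t}\le c_tM\big(\kappa d^{4t}M^{-t}+\beta\big).
$$

*Proof Sketch:* The witness has degree $4t$. A sunflower argument shows that each neuron is correlated with few of its terms. See Appendix C.3.

**Lemma 4.** For $\epsilon\in(0,1)$ there is $\Lambda$, depending only on $\epsilon$ and $A$, such that every maximum of $A$ functions in $\mathcal N$ is uniformly within $\epsilon$ of $\Lambda\mathcal N$.

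*Proof Sketch:* Products of plane waves are sums of plane waves. See Appendix C.4.

## 8 Main Result

**Theorem 1.** Suppose Assumption 1 holds, and define $\beta$ with either $T$ or $T'$. For every MDP, every $\nu$ and every $\kappa\ge1$, the following hold.

(a) For all $R\ge1$, with $D=d\log(2R)$,
$$
\delta_R^2\le c\Big(\kappa D^{3/4}R^{-1/4}+\sqrt{\kappa D\,\beta(\kappa)}\Big).
$$

(b) For all integers $t\ge1$ and $M\ge4t$, with $R=M^{24t}$,
$$
\delta_R^{4t}\le c_tM\big(\kappa d^{4t}M^{-t}+\beta(\kappa)\big).
$$

Consequently, for $\epsilon\le1/2$, Bellman completeness gives $\delta_R\le\epsilon$ at rank $\tilde{\mathcal O}(\gamma^{-4}d^3\epsilon^{-8})$. Assumption 2 gives $\delta_R\le\epsilon$ at rank at most $(dL/\epsilon)^{C(\alpha)}$.

The proof is in Appendix B and has two stages.

**Lower Bounding the Correlation with the Target:** After averaging over the random coefficients, the main term in the correlation between target and witness is an even power. Since $P$ is a nonnegative kernel, this term cannot cancel. This is why nothing else needs to be known about the dynamics.

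**Upper Bounding the Correlation with a Neuron:** The witness is a sum of products of features sampled from a long orthonormal list. A fixed neuron is unlikely to be correlated with any one product. A neuron has only $d$ parameters, so it cannot be tuned to many of them.

We now transfer the result to the Bellman operators. Let $\tilde T$ and $\tilde T'$ be obtained by replacing $P$ with $\tilde P$.

**Corollary 1.** Suppose Assumption 1 holds and $\epsilon\le1/2$.

(i) Under Assumption 2, a linear model of rank at most $(dAL/\epsilon)^{C(\alpha)}$ has $\|T'Q-\tilde T'Q\|\le\epsilon B$ for all $Q\in\mathcal F$.

(ii) There are $c',C'>0$, depending only on $\epsilon$, $A$ and $\kappa$, with the following property. If $\beta(\kappa)\le c'/(d\log d)$, a linear model of rank at most $C'(d\log d)^3$ has $\|TQ-\tilde TQ\|\le\epsilon B$ for all $Q\in\mathcal F$.

(iii) Suppose Assumption 2 holds with the supremum in Definition 1 taken over all measurable $Q$ with values in $[0,B]$. Then a linear model of rank at most $(dL/\epsilon)^{C(\alpha)}$ has $\|TQ-\tilde TQ\|\le\epsilon B$ for all such $Q$.

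In the other direction, the theorem bounds the approximation error from below.

**Corollary 2.** Suppose Assumption 1 holds with $d\le2n$. Let the dynamics be any deterministic map that sends $\nu$ to the uniform distribution on $\{0,1\}^n$. For every reward, every fixed integer $b\ge1$ and all large $n$,
$$
\beta(2)\ge\frac{c}{d\log d},\qquad \beta(d^b)\ge c_b\,d^{-5}.
$$

So no polynomial increase of the norm pushes the error below order $d^{-5}$. The identity kernel gives a statement about approximation alone.

**Corollary 3.** Let $\lambda$ be any distribution on $[0,1]^n$. Suppose that for all $f\in\mathcal N$ and $\kappa\ge1$, the function $|f|$ is within $L\kappa^{-\alpha}$ of $\kappa\mathcal N$ in $L^2(\lambda)$. Then, for $\epsilon\le1/2$, all of $\mathcal N$ is within $\epsilon$ of one subspace of dimension at most $(nL/\epsilon)^{C(\alpha)}$.

Thus any family of distributions that separates two-layer networks from linear spaces also separates three layers from two, at polynomial norm.

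Finally, the maximum is necessary, and so is a polynomial dependence on $1/\epsilon$ and $d$.

**Proposition 1.** There are MDPs with two actions that satisfy Assumption 1 and have the following properties.

(i) The evaluation operator of a fixed policy maps $\mathcal F$ into itself, and $\delta_R\ge1/(9n^2)$ at $R=2^{n-1}$.

(ii) $T\mathcal F\subseteq\mathcal F$, and $\delta_R\ge c(1-\gamma)R^{-1/2}/n^4$ at $R=2^{n-1}$.

(iii) $\beta(1)=0$, and $\delta_{n/2}\ge1/5$, for $n\ge2$ a power of two.

## 9 Conclusion and Future Work

We showed that a low rank structure is implicit in the approximation error of FQI with norm-bounded two-layer networks. The features depend on the MDP and on $\nu$, so the networks still have a role in finding them.

Three questions remain. The optimal power of $1/\epsilon$ under completeness lies between $2$ and $8$. The constants in Corollary 1(ii) do not depend on $d$, but we have not shown that they are polynomial in $1/\epsilon$. Lastly, our bounds do not cover regression onto deeper networks or onto networks with superpolynomial weights.

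## Appendix A. Supplementary Lemmas and Definitions

Throughout the appendices, $c$ denotes an absolute constant whose value may change.

**Lemma 5.** There is an absolute integer $c_0\ge1$ such that, for $\tau\le1/2$, the class $\mathcal H$ contains a $\tau$-net in $L^2(\nu)$ of size at most $\tau^{-c_0d}$.

*Proof.* The gates have VC dimension at most $d$. By Haussler (1995), they have a $\tau^2$-net in $L^1(\nu)$ of size at most $e(d+1)(2e/\tau^2)^d$. This is a $\tau$-net in $L^2(\nu)$. Multiply it by each of the $d$ coordinates. ∎

**Lemma 6 (Zhou, 2019).** Let $a_k=\xi_kg_k$, where all $\xi_k\sim\mathrm{Bernoulli}(p)$ and $g_k\sim N(0,1)$ are independent. For a matrix $H$ with zero diagonal and $z>0$,
$$
\Pr\big(|a^THa|>z\big)\le2\exp\Big(-c\min\Big\{\frac{z^2}{p^2\|H\|_F^2},\frac z{\|H\|_{op}}\Big\}\Big).
$$

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, called the core.

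**Lemma 7 (Erdős and Rado, 1960).** A family of more than $j!(q-1)^j$ sets of size $j$ contains a sunflower with $q$ members.

**Lemma 8.** (i) If $P\mathcal N$ contains $2R$ orthogonal functions of norm at least $b$, then $\delta_R\ge b/\sqrt2$.

(ii) On $\{0,1\}^n$, each parity $\chi_S(s)=(-1)^{\sum_{i\in S}s_i}$ with $|S|\le\ell$, where $\ell\ge1$, lies in $6\ell^2\mathcal N$.

*Proof.* (i) After normalization, the squared norms of their projections onto an $R$-dimensional space sum to at most $R$. One of them is therefore at most $1/2$.

(ii) With $z=\sum_{i\in S}s_i$, we have $\chi_S=1-2z+4\sum_{i=1}^{\ell-1}(-1)^{i+1}(z-i)_+$. The path norm is at most $1+2\ell+4\sum_{i=1}^{\ell-1}(\ell+i)\le6\ell^2$. ∎

## Appendix B. Proof of Theorem 1 and Its Consequences

### B.1 Proof of Theorem 1

Let $0<\eta<\delta_R$. Algorithm 1 then completes at least $R$ rounds. This gives an $\eta$-chain of length $R$ for $(P,\mathcal N)$. Replacing $f_k$ by $Pf_k$ gives one for $(\mathrm{Id},P\mathcal N)$. Apply Lemma 1, then Lemma 2 or Lemma 3, and let $\eta\uparrow\delta_R$. This proves (a) and (b).

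Under completeness, use (a) with $\kappa=1/\gamma$ and $\beta=0$.

Under Assumption 2, use (b) with $t=2+\lceil2/\alpha\rceil$ and $\kappa=M^{t-2}$. Then $\beta(\kappa)\le LM^{-2}$, so
$$
\delta_R^{4t}\le c_t(d^{4t}+L)/M .
$$
It suffices to take $M\ge4t$ larger than $c_t(d^{4t}+L)\epsilon^{-4t}$. ∎

### B.2 Proofs of the Corollaries

**Corollary 1.** Let $\tilde P$ have error at most $\delta$ on $\mathcal N$, and let $Q\in\mathcal F$.

For (i), bound the maximum of $A$ errors by their Euclidean norm. This gives $\|T'Q-\tilde T'Q\|\le B\sqrt A\,\delta$. Now apply Theorem 1.

For (ii), Lemma 4 gives $\max_aQ(\cdot,a)=B(\Lambda f+g)$ with $f\in\mathcal N$ and $\sup|g|\le\epsilon/2$. Since $\tilde Pg$ is a projection of $Pg$, we have $\|(P-\tilde P)g\|\le\epsilon/2$. Hence
$$
\|TQ-\tilde TQ\|\le B(\Lambda\delta+\epsilon/2).
$$
In Theorem 1(a), take $R=\lfloor C'(d\log d)^3\rfloor$ with $C'$ large, and then take $c'$ small. This makes $\delta_R<\epsilon/(2\Lambda)$.

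For (iii), the proof of Lemma 1 applies with $\mathcal N$ replaced by all measurable functions $\mathcal S\to[-1,1]$. So does the proof of Theorem 1, and this larger class contains $\max_aQ(\cdot,a)/B$. ∎

**Corollary 2.** The functions $P\chi_S$ are orthonormal. By Lemma 8, $\delta_R\ge1/(9\ell^2)$ whenever $2R\le\binom n\ell$.

For the first bound, use Theorem 1(a) with $\ell=4$ and $R=\lfloor\binom n4/2\rfloor$. Its first term tends to zero, and $D\le cd\log d$.

For the second, use Theorem 1(b) with $t=b+6$, $M=d^5$ and $\ell=120t+1$. Its right side equals $c_t(d^{-1}+d^5\beta(d^b))$, while its left side is bounded below by a positive constant depending on $b$. ∎

**Corollary 3.** Take $x=(1,s)$ and $\nu=\lambda$. Since $\mathcal N\subseteq\mathcal G$, the pair $(\mathrm{Id},\mathcal N)$ is $(\kappa,L\kappa^{-\alpha})$-closed for every $\kappa\ge1$. Apply Lemma 3 as in Appendix B.1. ∎

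### B.3 Proof of Proposition 1

In each example, $r=0$, $\nu$ is uniform and $x=(1,s,a)$ with $a\in\{0,1\}$.

(i) Take $\mathcal S=\{0,1\}^n$ and $s'=s$. The policy that always plays $0$ has the evaluation operator $Q\mapsto\gamma Q(\cdot,0)$, which preserves $\mathcal F$. Apply Lemma 8 to all $2^n$ parities.

(ii) On the same space, keep the state with probability $\theta=(1-\gamma)/(6n^22^{n/2})$, and otherwise redraw it uniformly. A function $V$ with values in $[0,B]$ has Fourier coefficients satisfying $\sum_S|\hat V(S)|\le2^{n/2}B$. Moreover,
$$
PV=\hat V(\emptyset)+\theta\sum_{S\ne\emptyset}\hat V(S)\chi_S .
$$
By Lemma 8(ii), $\gamma PV$ has path norm at most $\gamma(2-\gamma)B\le B$. Hence $T\mathcal F\subseteq\mathcal F$. Lemma 8 also gives $\delta_R\ge\theta/(9n^2)$ at $R=2^{n-1}$.

(iii) Let the states be the rows of an $n\times n$ Hadamard matrix with $-1$ replaced by $0$, and let $s'=s$. The vectors $(1,s)$ are linearly independent, so the indicator of every set of states is a gate. Every function $\mathcal S\to[0,1]$ is a convex combination of such indicators. Hence $\beta(1)=0$. The $n$ functions $(2s_i-1)/3$ lie in $\mathcal N$, are orthogonal and have norm $1/3$. Apply Lemma 8(i). ∎

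## Appendix C. Proof of Supporting Lemmas

### C.1 Proof of Lemma 1

If $\|v\|_1+|b|\le1$, then $v^Ts+b\le1$ on $\mathcal S$. Therefore
$$
e(a)\,(v^Ts+b)_+=(v^Ts+b-1+e(a))_+ ,
$$
and the neuron on the right has weight norm at most $3$. For $f\in\mathcal N$, it follows that
$$
Q_f(s,a)=\tfrac B4\big(1+e(a)f(s)\big)
$$
belongs to $\mathcal F$. Since $e$ takes both values,
$$
TQ_f=r+\tfrac{\gamma B}4\big(1+P[f_+]\big),\qquad T'Q_f=r+\tfrac{\gamma B}4\big(1+(Pf)_+\big).
$$
Thus $TQ_f+TQ_{-f}-2TQ_0=\frac{\gamma B}4P|f|$. For $T'$, the same identity holds with $|Pf|$ in place of $P|f|$.

By Definition 1, each target has inner product with $W$ at most $\gamma B(\kappa\|W\|_*+\beta(\kappa)\|W\|)$ in absolute value. Summing gives (1). ∎

### C.2 Proof of Lemma 2

In this proof and the next, put
$$
\rho=\Big(1+\frac1R\sum_{k=1}^Rw_k^2\Big)^{1/2},\qquad\text{so that}\quad \rho\ge1,\quad\int\rho^2d\nu=2,\quad\int\rho\,d\nu\le\sqrt2 .
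$$
Let $\omega(dx,dy)=\nu(dx)K(dy|x)$.

Since $\eta\le1$, the claim is trivial if $R\le D$ or $\beta\ge\kappa D$. Otherwise set
$$
M=\min\{\sqrt{RD},\ \kappa D/\beta\}\in[1,R].
$$
Draw $a_k=\xi_kg_k$ as in Lemma 6 with $p=M/R$, and let $I=\{k:\xi_k=1\}$. Define
$$
u=\sum_ka_kf_k,\qquad W=\frac1\rho\sum_{k\ne l}a_ka_lw_kw_l .
$$

**Correlation with the target.** For a nonzero vector $z$ and $k\ne l$,
$$
\mathbb E\big[|g^Tz|\,g_kg_l\big]=\sqrt{2/\pi}\;z_kz_l/\|z\|_2 .
$$
To see this, split $g$ along $z$ and its orthogonal complement, and use $\mathbb E|Z|^3-\mathbb E|Z|=\sqrt{2/\pi}$ for $Z\sim N(0,1)$.

Fix a nonempty $I$ and apply this with $z=(f_k(y))_{k\in I}$. We have $f_k(y)^2\le\|z\|_2\le\sqrt{|I|}$ for $k\in I$. Writing $Y=\sum_{k\in I}f_k(y)w_k(x)$, we get
$$
\mathbb E_g\big[|u(y)|W(x)\big]\ge\sqrt{\frac2\pi}\Big(\frac{Y^2}{\sqrt{|I|}\,\rho(x)}-\sum_{k\in I}w_k(x)^2\Big).
$$
This also holds when $z=0$.

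The chain property gives $\int Y\,d\omega\ge|I|\eta$. By Cauchy–Schwarz, $\int Y^2/\rho\,d\omega\ge|I|^2\eta^2/\sqrt2$. Since $\mathbb E|I|^{3/2}\ge M^{3/2}$,
$$
\mathbb E\langle K|u|,W\rangle\ge\sqrt{2/\pi}\,\big(M^{3/2}\eta^2/\sqrt2-M\big).\tag{2}
$$

**Norms of the witness.** The products $a_ka_l$ with $k<l$ are orthogonal. Hence
$$
\mathbb E\|W\|^2\le2M^2\int\frac{(\rho^2-1)^2}{\rho^2}\,d\nu\le2M^2 .
$$

For $h\in\mathcal H$, consider the matrix with entries $\int hw_kw_l/\rho\,d\nu$. Its operator norm is at most $1$, because $|h/\rho|\le1$ and the $w_k$ are orthonormal. Deleting its diagonal gives a matrix $H$ with
$$
\|H\|_{op}\le2,\qquad\|H\|_F^2\le R,\qquad\langle W,h\rangle=a^THa .
$$
Since $p^2R\le D$, Lemma 6 gives $\Pr(|\langle W,h\rangle|>z)\le2e^{-cz}$ for $z\ge D$.

By Lemma 5, $\mathcal H$ has a $1/(2R)$-net of size at most $e^{c_0D}$. Passing from the net to $\mathcal H$ costs at most $\|W\|/(2R)$. A union bound and integration of the tail now give $\mathbb E\|W\|_*^2\le cD^2$.

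**Conclusion.** We have $u\in\|a\|_1\mathcal C$ and $\mathbb E\|a\|_1^2\le M^2+M\le2M^2$. By (1), homogeneity and Cauchy–Schwarz,
$$
\mathbb E\langle K|u|,W\rangle\le cM(\kappa D+\beta M).
$$
Comparing with (2) gives $\eta^2\le c(\kappa D/\sqrt M+\beta\sqrt M)$. Substituting the value of $M$ proves the lemma. ∎

### C.3 Proof of Lemma 3

Put $j=4t$, $R=M^{6j}$, $\tau=M^{-j}$ and $\Theta=M^t$. We may assume $\eta\ge1/M$, since the claim is otherwise immediate.

Draw independent uniform indices $k_1,\dots,k_M\in[R]$ and independent uniform signs $\varepsilon_1,\dots,\varepsilon_M$. For $J\subseteq[M]$, define
$$
\varepsilon_J=\prod_{i\in J}\varepsilon_i,\qquad v_J=\prod_{i\in J}\frac{w_{k_i}}\rho,\qquad \phi_J=\rho\,v_J .
$$
Pointwise in $x$ we have $\mathbb E(w_{k_i}/\rho)^2\le1$. Hence $\mathbb E\|v_J\|^2\le1$ and $\mathbb E\|\phi_J\|^2\le2$. Set
$$
f=\frac1M\sum_{i=1}^M\varepsilon_if_{k_i}\in\mathcal C,\qquad U=\cos(\sqrt M f),\qquad W=\sum_{|J|=j,\ \|\phi_J\|\le\Theta}\varepsilon_J\phi_J .
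$$
Orthogonality of the $\varepsilon_J$ gives
$$
\mathbb E\|W\|\le\Big(2\binom Mj\Big)^{1/2}\le M^{j/2}.\tag{3}
$$

**Closure for the cosine.** The function $\psi(z)=\cos(\sqrt Mz)$ is even. On $[-1,1]$ it therefore satisfies
$$
\psi(z)=b_0+\int_{-1}^1\psi''(b)\,\Big|\frac{z-b}2\Big|\,db,\qquad |b_0|\le1+M/2 .
$$
We have $|\psi''|\le M$, and both $1$ and $(f-b)/2$ lie in $\mathcal C$. Thus (1) gives
$$
|\langle KU,W\rangle|\le64M\big(\kappa\|W\|_*+\beta\|W\|\big).\tag{4}
$$

**Correlation with the target.** Write $\theta_i=f_{k_i}(y)/\sqrt M$. Then $U$ is the real part of $\prod_i(\cos\theta_i+\sqrt{-1}\,\varepsilon_i\sin\theta_i)$. Since $4$ divides $j$, for $|J|=j$ we have
$$
\mathbb E_\varepsilon[\varepsilon_JU]=\prod_{i\in J}\sin\theta_i\prod_{i\notin J}\cos\theta_i .\tag{5}
$$
Averaging over the independent indices gives
$$
\mathbb E\big[\varepsilon_JU(y)\phi_J(x)\big]=M^{-j/2}\,m(y)^{M-j}\,\frac{\zeta(x,y)^j}{\rho(x)^{j-1}},
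$$
where
$$
m(y)=\frac1R\sum_k\cos\frac{f_k(y)}{\sqrt M},\qquad \zeta(x,y)=\frac1R\sum_k\sqrt M\sin\Big(\frac{f_k(y)}{\sqrt M}\Big)w_k(x).
$$
We have $m\ge1-1/(2M)$, so $m^{M-j}\ge1/2$. The bound $|\sin z-z|\le|z|^3/6$ and the chain property give
$$
\int\zeta\,d\omega\ge\eta-\frac1{6M}\ge\frac\eta2 .
$$
As $j$ is even, Hölder's inequality yields
$$
\int\frac{\zeta^j}{\rho^{j-1}}\,d\omega\ge\frac{(\int\zeta\,d\omega)^j}{(\int\rho\,d\nu)^{j-1}}\ge(\eta/3)^j .
$$

It remains to account for the sets omitted from $W$. Omission depends only on the indices, and (5) is at most $M^{-j/2}$ in absolute value. The expected loss for each $J$ is therefore at most
$$
M^{-j/2}\,\mathbb E\big[\|\phi_J\|\,\mathbf 1(\|\phi_J\|>\Theta)\big]\le2M^{-j/2}/\Theta .
$$
Summing over $J$,
$$
\mathbb E\langle KU,W\rangle\ge\binom MjM^{-j/2}\Big(\frac12\Big(\frac\eta3\Big)^j-\frac2\Theta\Big).\tag{6}
$$

**Correlation with a neuron.** By Lemma 5, choose a $\tau$-net $\mathcal H_0\subseteq\mathcal H$ of size at most $M^{jc_0d}$. Call a set $J$ of size $j$ *heavy for $h$* if $|\langle\phi_J,h\rangle|>\tau$. Call a set $I$ of size less than $j$ *good* if $\|v_I\|^2\le M^{2j}$. There are at most $M^j$ sets of size less than $j$. By Markov's inequality, all of them are good with probability at least $1-\tau$.

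Fix $h\in\mathcal H_0$, a set $I\subsetneq J$ and $i\in J\setminus I$. We have $\phi_J=w_{k_i}v_{J\setminus\{i\}}$. Average first over $k_i$, using Bessel's inequality and $|h|\le1$. Then average over the other indices in $J\setminus I$. This gives
$$
\mathbb E\big[\langle\phi_J,h\rangle^2\,\big|\,(k_l)_{l\in I}\big]\le\|v_I\|^2/R .
$$
If $I$ is good, the conditional probability that $J$ is heavy is thus at most $M^{2j}/(R\tau^2)=M^{-2j}$.

Now consider a sunflower of $q=c_0d+1$ sets of size $j$. Given the indices in its core, its members are heavy independently. The probability that the core is good and all members are heavy for $h$ is at most $M^{-2jq}$. There are at most $M^{jq}$ such sunflowers. A union bound over these and over $\mathcal H_0$ gives total probability at most $M^{jc_0d-jq}=\tau$.

By Lemma 7, with probability at least $1-2\tau$, every $h\in\mathcal H_0$ has at most $j!(c_0d)^j$ heavy sets. On this event,
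$$
\max_{h\in\mathcal H_0}|\langle W,h\rangle|\le j!(c_0d)^j\Theta+1 .
$$
We always have $\|W\|_*\le\|W\|\le M^j\Theta$. Passing from $\mathcal H_0$ to $\mathcal H$ therefore costs at most $\Theta$, and the exceptional event contributes at most $2\Theta$ in expectation. Hence
$$
\mathbb E\|W\|_*\le\big(j!(c_0d)^j+4\big)\Theta .\tag{7}
$$

**Conclusion.** Take expectations in (4), and insert (3), (6) and (7). Using $\binom Mj\ge(M/j)^j$, we obtain
$$
\eta^j\le c_t\big(\Theta^{-1}+\kappa d^j\Theta M^{1-j/2}+\beta M\big).
$$
With $j=4t$ and $\Theta=M^t$, the second term is $\kappa d^{4t}M^{1-t}$ and dominates the first. ∎

### C.4 Proof of Lemma 4

Let $f_1,\dots,f_A\in\mathcal N$. Choose a trigonometric polynomial within $\epsilon/3$ of $z_+$ on $[-1,1]$. Using it in place of the ReLU in $f_a$ gives a function $\tilde f_a$ uniformly within $\epsilon/3$ of $f_a$. Choose also a polynomial $p$ within $\epsilon/3$ of the maximum function on $[-2,2]^A$. Then $p(\tilde f_1,\dots,\tilde f_A)$ is uniformly within $2\epsilon/3$ of $\max_af_a$.

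Expanding the products writes this function as $\sum_i\lambda_i\cos(v_i^Ts+b_i)$, with $\sum_i|\lambda_i|\le\Lambda_0$ and $\|v_i\|_1\le\Omega$. The constants $\Lambda_0$ and $\Omega\ge1$ depend only on the two polynomials, and so only on $\epsilon$ and $A$.

Each cosine equals $\psi(z)=\cos(\Omega z+b_i)$ at $z=v_i^Ts/\Omega\in[-1,1]$. Taylor's formula gives
$$
\psi(z)=\psi(-1)+\psi'(-1)(z+1)_++\int_{-1}^1\psi''(b)(z-b)_+\,db .
$$
Hence each cosine lies in the uniform closure of $(1+2\Omega+4\Omega^2)\mathcal N$. Take $\Lambda=\Lambda_0(1+2\Omega+4\Omega^2)$. ∎
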